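# The second phase of GMRES convergence for a convection-diffusion model problem: the exact rate at fixed mesh Peclet number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen and Strakoš analyzed the initial phase of slow GMRES convergence for an SUPG discretized convection-diffusion problem with constant vertical wind, and they left open the speed of convergence after that phase. We determine this speed for their model problem and stabilization parameter when the mesh Peclet number $P>1$ is fixed and the $N\times N$ mesh is refined. Let $d$ be the number of mesh steps from the first nonzero layer of the right-hand side to the last layer of the mesh. For their boundary conditions, with any jump kept at a fixed position, the relative residual norm at step $d+m$ is $(\rho(P)+o(1))^m$ whenever $\log N\ll m\ll N$. The factor $\rho(P)$ is given in closed form, and it equals $(2P-5)/(2P+7)$ for $P\ge 3+\sqrt6$. The upper estimate holds for every right-hand side, and a weaker explicit upper bound holds for all $N$ and $m$. We also show that the eigenvalues do not determine the rate, and that for $P\ge N$, large $N$ and constant inflow data the residual decreases at most algebraically in $N$ for $(1+c)N$ steps, with some $c>0$.

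**Key words.** GMRES, convection-diffusion problem, SUPG discretization, rate of convergence, nonnormality, tridiagonal Toeplitz matrices, conformal mapping

**AMS subject classifications.** 65F10, 65N22, 65N30, 30E10

## 1. Introduction

For a strongly nonnormal matrix, the convergence curve of a Krylov subspace method often consists of several phases. A useful analysis has to say both when each phase begins and how fast the residual decreases during it. A standard test of such an analysis is GMRES [14] applied to the streamline upwind Petrov–Galerkin (SUPG) discretization of a convection-dominated problem, where a period of slow convergence is followed by a much steeper descent.

Ernst [8] conjectured that the slow period is the time needed to carry boundary information along the longest streamline. Elman and Chernesky [6] had established a similar latency for relaxation methods in one dimension. Liesen and Strakoš [12] studied the unit square with a vertical wind. They reduced the system orthogonally to $N$ tridiagonal Toeplitz systems of order $N$ and applied the bounds of [11] to each of them. If the right-hand side begins in the $l$th mesh layer, their main estimates [12, (3.7), (3.18), (3.22)] bound the residual from below during the first $d=N-l$ steps.

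These estimates treat the blocks separately, so they give nothing from step $N$ on. The same limitation applies to the results for a single Toeplitz block in [10, 3]. Embree [7] compared the general GMRES bounds numerically on a convection-diffusion example. The closest earlier work on the second phase is the preprint of Duintjer Tebbens, Liesen and Strakoš [5]. According to its abstract, which is the only part available to us, it uses new expressions and bounds for the residuals to relate the acceleration to the mesh Peclet number and the stabilization parameter. Carson, Liesen and Strakoš [2] observe that the speed in the second phase is almost independent of the right-hand side. Explaining the acceleration, and deciding whether its speed can be related to eigeninformation, is posed as Problem 2.14 in the 2026 collection [1].

In this paper we keep the blocks coupled and obtain lower and upper bounds beyond step $d$ whose rates match. For a fixed mesh Peclet number $P>1$ and the boundary conditions of section 2.2, we prove that
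$$
\left(\frac{\|r_{d+m}\|}{\|b\|}\right)^{1/m}\longrightarrow\rho(P)
\qquad\text{as } N\to\infty,\quad \frac{m}{\log N}\to\infty,\quad \frac mN\to0, \tag{1.1}
$$
with an explicit $\rho(P)$ that is the same for all these boundary conditions. Conformal maps are a classical source of convergence factors; see [4]. What is new here is the set to which they are applied, and the proof that GMRES cannot do better than this set allows.

Section 2 describes the model problem, and section 3 proves the bounds. Section 4 compares them with the information in the eigendecomposition, and section 5 discusses what remains open. We work in exact arithmetic with the initial guess zero. The norm is Euclidean unless stated otherwise, and $c,C$ denote positive constants whose values may change from line to line.

## 2. The model problem

As in [12], the equation is
$$
-\nu\Delta u+\partial u/\partial\eta_2=0,\qquad (\eta_1,\eta_2)\in(0,1)^2,
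$$
with Dirichlet boundary conditions. It is discretized by the SUPG method with bilinear elements on a uniform mesh of width $h=1/(N+1)$. The mesh Peclet number is $P=h/(2\nu)>1$, and the tuning parameter is $\delta_*=\frac12(1-1/P)$. We denote the resulting system by $Ax=b$ and put
$$
\varepsilon=\frac1{2P}\in\left(0,\tfrac12\right),\qquad \alpha=1+\varepsilon,\qquad \sigma=1-4\varepsilon\in(-1,1).
$$

### 2.1. The Toeplitz blocks

Let $u_j(i)=\sqrt{2h}\sin(ij\pi h)$ for $i,j=1,\dots,N$. By [12, (2.14), (3.11)], the sine transform in the horizontal direction makes $A$ block diagonal, with blocks $h(I-G(s_j))$, where
$$
G(s)=\operatorname{tridiag}(g,\ \sigma s,\ -\varepsilon s),\qquad g=g(s)=1-\alpha s,\qquad s_j=\frac{1-\cos j\pi h}{3}.
$$
We have $0<s_j<2/3$, so the subdiagonal entry $g$ is positive. In the 1-, 2- and $\infty$-norms,
$$
\|G(s)\|\le g+|\sigma|s+\varepsilon s=1-(1-|\sigma|)s. \tag{2.1}
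$$
The symbol of $G(s)$ is
$$
f_s(z)=gz+\sigma s-\frac{\varepsilon s}{z}=z\,(1+s\beta(z)),\qquad \beta(z)=-\alpha+\frac\sigma z-\frac\varepsilon{z^2}.
$$
We also use
$$
\chi(z)=-z^2\beta(z)=\alpha z^2-\sigma z+\varepsilon,\qquad \zeta=-\varepsilon s/g .
$$

Arrange $b$ as an $N\times N$ matrix $B$ whose $i$th row belongs to the mesh line $\eta_2=ih$, and put $b^{(j)}=Bu_j$. The GMRES residuals satisfy
$$
\|r_n\|^2=\min_{\deg p\le n,\ p(1)=1}\ \sum_{j=1}^N\|p(G(s_j))\,b^{(j)}\|^2. \tag{2.2}
$$
Throughout, $b\ne0$, the first nonzero row of $B$ has index $l$, and $d=N-l$.

We will need the standard formula for the inverse of a tridiagonal matrix. Let $u_\pm$ be the roots of $u^2-(x-\sigma s)u-\varepsilon sg=0$, and suppose that $|u_-|\le|u_+|/2$. The leading principal minors of $xI-G(s)$ are $\Delta_k=(u_+^{k+1}-u_-^{k+1})/(u_+-u_-)$, so $\frac13\le|\Delta_k|/|u_+|^k\le3$. Moreover,
$$
\big[(xI-G(s))^{-1}\big]_{ik}=
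\begin{cases}
g^{\,i-k}\,\Delta_{k-1}\Delta_{N-i}/\Delta_N, & i\ge k,\\
(-\varepsilon s)^{k-i}\,\Delta_{i-1}\Delta_{N-k}/\Delta_N, & i<k.
\end{cases} \tag{2.3}
$$

### 2.2. The right-hand sides

Our upper bounds hold for arbitrary $b$, including right-hand sides produced by a source term. For the lower bounds we use three families of boundary conditions.

Let the boundary values be $\psi_i$ at $(ih,0)$ for $1\le i\le N$, let them be $\varphi_i$ at $(1,ih)$ for $0\le i\le N+1$, and let them vanish elsewhere. With $\hat\psi_j=u_j^T\psi$, the stencil [12, (2.9)] gives
$$
b^{(j)}=h\,g(s_j)\,\hat\psi_j\,e_1+\frac h6\,u_j(N)\,\big[\alpha\varphi_{i-1}-\sigma\varphi_i+\varepsilon\varphi_{i+1}\big]_{i=1}^N. \tag{2.4}
$$
For $j$ in a set $J$ we write this as
$$
b^{(j)}=v_j\big([\xi_1,\dots,\xi_N]^T+\xi_*e_N\big),\qquad \xi(z)=\sum_{i\ge1}\xi_iz^i, \tag{2.5}
$$
where $\xi$ and $\xi_*$ may depend on $j$. Unless stated otherwise, $J$ consists of the odd $j\le N/2$. Note that $g(s_j)\ge1/2$ for $j\le N/2$.

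*Example 2.1 (inflow data).* Let $\varphi=0$. Assume that $|\hat\psi_j|/\|\psi\|$ is bounded below on $J$ by a fixed negative power of $N$, for large $N$. This holds for $\psi\equiv1$, where $\hat\psi_j=\sqrt{2h}\cot(j\pi h/2)$ for odd $j$. Here $v_j=hg\hat\psi_j$, $\xi(z)=z$ and $\xi_*=0$.

*Example 2.2 (discontinuous inflow data, [12, Example 2.1]).* Let $\psi_i=1$ for $ih>1/2$ and $\varphi_i=1$ for $0\le i\le N$, all other values being zero. Put $\vartheta=j\pi h$. If $N$ is even and $j$ is odd, summation of the sines gives
$$
\hat\psi_j=\tfrac12\sqrt{2h}\cot(\vartheta/2),\qquad u_j(N)=6s_j\hat\psi_j .
$$
If $N$ is odd, we let $J$ consist of the $j\le N/2$ with $j\equiv2\pmod 4$. For these indices,
$$
\hat\psi_j=-\sqrt{2h}\cot(\vartheta/2),\qquad u_j(N)=3s_j\hat\psi_j .
$$
With $\mu=6$ or $\mu=3$, respectively, we obtain
$$
v_j=h\hat\psi_j,\qquad \xi(z)=z\Big(g+\frac{\mu\varepsilon s_j}{1-z}\Big),\qquad \xi_*=-\frac{\mu\varepsilon s_j}6 .
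$$

*Example 2.3 (data on a side, [12, Example 2.2]).* Fix $\eta_*\in[0,1)$. Let $\varphi_i=1$ for $\eta_*\le ih<1$, all other values being zero. If $\eta_*=0$, then $v_j=h\varepsilon u_j(N)$, $\xi(z)=z/(1-z)$ and $\xi_*=-1/6$. If $\eta_*>0$ and $N$ is large, then $l=\lceil\eta_*/h\rceil-1$, and
$$
v_j=\frac h6u_j(N),\qquad \xi(z)=\frac{z^l\chi(z)}{1-z},\qquad \xi_*=-\varepsilon .
$$

Only the following properties of these examples are used. There is a fixed $a\ge0$ such that, for large $N$ and $j\in J$,
$$
|v_j|\ge N^{-a}\|b\|,\qquad |\xi_i|\le3,\qquad|\xi_*|\le3, \tag{2.6}
$$
and one of two cases occurs:

- **(A)** $l=1$, and $|\xi(z)|\ge|z|/2$ for $|z|<1$.
- **(B)** $l/N\to\eta_*\in(0,1)$, and $\xi(z)=z^l\chi(z)/(1-z)$.

In Examples 2.2 and 2.3 we may take $a=3$, since $\|b\|\le Ch\sqrt N$ and $|v_j|\ge ch^{5/2}$. Example 2.2 belongs to case (A) because $\operatorname{Re}(1-z)^{-1}>0$ in the unit disk.

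## 3. Analysis of the second phase

We begin with an elementary bound that locates the end of the initial phase. We then define the factor $\rho(P)$, state the main theorem, and prove its two halves.

### 3.1. An explicit bound for all steps

**Theorem 3.1.** *For every $N$, every $P>1$, every $b$ and every $m\ge0$,*
$$
\|r_{d+m}\|\le\theta^m\|b\|,\qquad \theta=\theta(P)=\frac{|P-2|+\sqrt{P^2-2P+5}}{2P+1}<1 .
$$

*Proof.* The number $\theta$ is the positive root of $\alpha\theta^2-|\sigma|\theta-\varepsilon=0$. It is less than one because $\alpha-|\sigma|-\varepsilon>0$. With $W=\operatorname{diag}(\theta,\dots,\theta^N)$ we have, for all $s\in(0,2/3)$,
$$
\|WG(s)W^{-1}\|\le\theta g+|\sigma|s+\varepsilon s/\theta=\theta .
$$
Also $\|Wb^{(j)}\|\le\theta^l\|b^{(j)}\|$ and $\|W^{-1}\|=\theta^{-N}$. Hence $\|G(s_j)^nb^{(j)}\|\le\theta^{n-d}\|b^{(j)}\|$. Take $p(x)=x^n$ in (2.2). ∎

Diagonal scaling is a familiar device for Toeplitz matrices. Here a single scaling serves all $N$ blocks. For fixed $P$, the theorem shows that the slow phase ends no later than Ernst's conjecture predicts.

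### 3.2. The convergence factor

The following observation motivates the definitions but is not used in the proofs. For $s=t/d$, the symbol of $G(s)^d$ is approximately $z^de^{t\beta(z)}$. The factor $z^d$ moves the data to the outflow boundary, while $e^{t\beta(z)}$ fails to decay in $t$ where $\operatorname{Re}\beta(z)\ge0$. We therefore define
$$
Z=\{0\}\cup\{x\ne0:\operatorname{Re}\beta(x)\ge0\}.
$$
For $|x|\ge1$ we have $\operatorname{Re}\beta(x)\le|\sigma|-1<0$. Thus $Z$ is a compact subset of the open unit disk. Let $\mathcal D$ be the component of its complement in the Riemann sphere that contains $\infty$.

**Lemma 3.2.** *There is a conformal map $\Phi$ of $\mathcal D$ onto the exterior of the unit disk with $\Phi(\infty)=\infty$. The number $\rho=\rho(P)=1/|\Phi(1)|$ is given by*
$$
\rho(P)=
\begin{cases}
\dfrac{2P-5}{2P+7}, & P\ge3+\sqrt6,\\[2ex]
\tanh\Big(\operatorname{arsinh}\dfrac{P-2}{\omega}-\operatorname{arsinh}\dfrac{P-3}{\omega}\Big), & 1<P<3+\sqrt6,
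\end{cases} \tag{3.1}
$$
*where $\omega=\sqrt{2(6P-3-P^2)}$.*

*Proof.* Put $w=1/x$, $w_0=P-2$ and $D=P^2-6P+3$. Then $\beta=-\varepsilon((w-w_0)^2-D)$. So $\mathcal D$ corresponds to the component of $\{\operatorname{Re}(w-w_0)^2>D\}$ that contains $w=0$.

If $P\ge3+\sqrt6$, then $D\ge0$, and this component is the part of the set lying in $\operatorname{Re}w<w_0$. The function $(w-w_0)^2-D$ maps it conformally onto the right half-plane. The points $w=0$ and $w=1$ go to $2P+1$ and $6$. A Möbius transformation gives $\rho=(2P+1-6)/(2P+1+6)$.

Otherwise $D=-\omega^2/2$. The substitution $w-w_0=\omega\sinh v$ maps the strip $|\operatorname{Im}v|<\pi/2$ conformally onto the plane minus two rays. On these rays $(w-w_0)^2\le2D$, so they miss our set. Since $(w-w_0)^2-D=\frac12\omega^2\cosh2v$, the set corresponds to the strip $|\operatorname{Im}v|<\pi/4$. If $v_0$ is the real point belonging to $w=0$, then $\tanh(v-v_0)$ maps this strip onto the unit disk. Evaluating it at $w=1$ gives (3.1). ∎

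Since $\partial\mathcal D\subset Z$, the maximum principle yields the Bernstein–Walsh inequality
$$
|q(x)|\le|\Phi(x)|^{M}\max_Z|q|\qquad(x\in\mathcal D,\ \deg q\le M). \tag{3.2}
$$
We write $\Lambda=\max_{|x|=1}|\Phi(x)|>1$.

**Theorem 3.3.** *Fix $P>1$, and let $0<\rho_-<\rho(P)<\rho_+$.*

(i) *There are $c,C>0$, depending only on $P$ and $\rho_+$, such that for every $N$ and every $b$,*
$$
\|r_{d+m}\|\le C\rho_+^m\,\|b\|\qquad(0\le m\le cd).
$$

(ii) *For each family in Examples 2.1–2.3 there are $c>0$ and $N_0$ such that, with $a$ from (2.6) and $a'=a+7+\log(1/\rho)$,*
$$
\|r_{d+m}\|\ge N^{-a'}\rho_-^m\,\|b\|\qquad(N\ge N_0,\ 0\le m\le cN).
$$

*In particular, (1.1) holds for these families.*

The last assertion follows from (i) and (ii) because $d\ge cN$ in the examples. Some rounded values of the two factors are given below. Note that $\rho$ is not monotone in $P$.

| $P$ | 2 | 3.125 | 10 | 100 |
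|---|---|---|---|---|
| $\rho(P)$ | 0.302 | 0.276 | 0.556 | 0.942 |
| $\theta(P)$ | 0.447 | 0.558 | 0.820 | 0.980 |

### 3.3. Derivation of the upper bound

*Proof of Theorem 3.3(i).* Choose $R>1$ so close to one that $R\rho\le\rho_+$ and the curve $\Gamma=\{|\Phi|=R\}$ lies in a disk $|x|\le\lambda<1$. This curve encloses the origin, and $\max_\Gamma\operatorname{Re}\beta<0$.

Let $\Phi_m$ be the Faber polynomial, that is, the polynomial part of $\Phi^m$ at infinity. For $1<R'<R$, Cauchy's formula on $\{|\Phi|=R'\}$ gives $\Phi_m=\Phi^m+O(R'^m)$ uniformly on and outside $\Gamma$. Put $q=\Phi_m/\Phi_m(1)$ for large $m$, and $q=1$ for the finitely many other $m$. Then $q(1)=1$ and
$$
|q(x)|\le C\,(\rho|\Phi(x)|)^m\qquad\text{on and outside }\Gamma. \tag{3.3}
$$
We use $p(x)=x^dq(x)$ in (2.2).

First consider small $s$. Uniformly for $x\in\Gamma$, the roots in (2.3) satisfy
$$
u_+/g=x\big(1-s\beta(x)+O(s^2)\big),\qquad u_-=O(s).
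$$
The eigenvalues of $G(s)$ are $O(\sqrt s)$ uniformly in $N$; see (4.1). Hence there is $s_0>0$, independent of $N$, such that for $s\le s_0$ the spectrum of $G(s)$ lies inside $\Gamma$ and, on $\Gamma$,
$$
|u_+|\ge g|x|\ge|x|/2,\qquad \max(|u_-|,\varepsilon s)\le|u_+|/2 .
$$
For the columns $k\ge l$, formula (2.3) now gives
$$
\big|x^d\big[(xI-G(s))^{-1}\big]_{ik}\big|\le
\begin{cases}
C\lambda^{(N-i)+(k-l)}, & i\ge k,\\
C\,2^{-(k-i)}, & i<k.
\end{cases}
$$
The row and column sums of this submatrix are bounded independently of $N$ and $l$, and therefore so is its norm. The first $l-1$ entries of $b^{(j)}$ vanish. Cauchy's formula on $\Gamma$ and (3.3) thus yield
$$
\|p(G(s_j))b^{(j)}\|\le C(R\rho)^m\|b^{(j)}\|\qquad(s_j\le s_0).
$$

For $s>s_0$, we use (2.1), (3.3) and von Neumann's inequality, which states that $\|q(G)\|\le\max_{|x|=1}|q(x)|$ when $\|G\|\le1$. They give
$$
\|p(G(s))\|\le Ce^{-(1-|\sigma|)s_0d}(\rho\Lambda)^m .
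$$
This is at most $C\rho^m$ if $m\le(1-|\sigma|)s_0d/\log\Lambda$. Summing over $j$ completes the proof. ∎

### 3.4. Derivation of the lower bound

We must show that no other polynomial does substantially better. The argument has three steps. The residual of block $j$ controls certain coefficients of $\chi pe^{t\beta}$ at a value of $t$ determined by $s_j$. The blocks together supply enough values of $t$ to control two of these coefficients for all $t\ge0$. Finally, these two coefficients control the high-degree part of $\chi p$ on $Z$.

We write $[x^k]$ for the $k$th Laurent coefficient. For a polynomial $p$, let $|p|_1$ be the sum of the moduli of its coefficients, and put
$$
F_k(t)=[x^k]\big(\chi(x)p(x)e^{t\beta(x)}\big),\qquad
\mathcal R=\frac1{\|b\|}\Big(\sum_j\|p(G(s_j))b^{(j)}\|^2\Big)^{1/2}.
$$

**Lemma 3.4.** *Fix $P>1$, one of the families of section 2.2, and $\tau\in(0,1/2)$. There are $s_\tau,C_\tau>0$ such that the following holds for large $N$. Let $\deg p\le2N$ and $1\le K\le d$, with $K\le l$ in case (B). If*
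$$
j\in J,\qquad s_j\le s_\tau,\qquad 0\le k\le d-K,\qquad t\ge0,\qquad|t-ks_j|\le1,
$$
*then*
$$
|F_k(t)|\le C_\tau e^{C_\tau Ns_j^2}N^{a+2}\big(\mathcal R+\tau^K|p|_1\big).
$$

*Proof.* Write $s=s_j$ and $G=G(s)$. Choose $s_\tau$ so small that $|\zeta|\le\tau^2/24$ and $|s\beta(z)|\le1/2$ for $\tau\le|z|\le1$.

*Step 1: reflection at the inflow boundary.* We use the method of images. On $|\zeta|<|z|<1$ put
$$
\Xi(z)=\xi(z)-\xi(\zeta/z),\qquad U(z)=p(f_s(z))\,\Xi(z)=\sum_{i\in\mathbb Z}U_iz^i .
$$
Since $f_s(\zeta/z)=f_s(z)$, each function $f_s^n\Xi$ changes sign under $z\mapsto\zeta/z$. Its constant coefficient therefore vanishes, and $U_{-i}=-\zeta^iU_i$. By (2.1) and (2.6), all coefficients of $f_s^n\Xi$ have modulus at most 3.

Let $V^{(n)}$ be the vector of coefficients of $z,\dots,z^N$ in $f_s^n\Xi$. Then
$$
V^{(0)}=b^{(j)}/v_j+O(1)e_N,\qquad V^{(n+1)}=GV^{(n)}+O(1)e_N .
$$
The matrix $\operatorname{diag}(\zeta^i)$ transforms $G$ into $G^T$ by similarity, so
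$$
|(G^n)_{iN}|=|\zeta|^{N-i}|(G^n)_{Ni}|\le\tau^{N-i}.
$$
Consequently, the $i$th entries of $V^{(n)}$ and $G^nb^{(j)}/v_j$ differ by at most $C(n+1)\tau^{N-i}$. We combine these estimates with the coefficients of $p$, and use $|U_i|\le3|p|_1$ for $i>N$. The result is
$$
|U_i|\le N^a\mathcal R+CN|p|_1\min(1,\tau^{N-i})\qquad(i\ge1).
$$
Put $i_0=k+l\le N-K$. Summing separately over $i\le0$, over $1\le i\le N$ and over $i>N$, we obtain
$$
\sum_{i\in\mathbb Z}\min(1,\tau^{i-i_0})\,|U_i|\le CN^{a+2}\big(\mathcal R+\tau^K|p|_1\big). \tag{3.4}
$$

*Step 2: a bounded multiplier.* Let $\Xi_0=\Xi$ in case (A) and $\Xi_0=\xi$ in case (B). With $x=f_s(z)$, define
$$
H(z)=\Big(\frac zx\Big)^{k+1}e^{t\beta(x)}\,f_s'(z)\,\frac{z^l\chi(x)}{\Xi_0(z)} .
$$
The last factor is analytic and bounded by $C_\tau$ on $\tau\le|z|<1$. In case (A) this follows from $|\xi(\zeta/z)|\le6|\zeta|/\tau\le\tau/4$, which gives $|\Xi(z)|\ge|z|/4$. In case (B), the relation $x=z-s\chi(z)/z$ shows that the factor equals
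$$
(1-z)\frac{\chi(x)}{\chi(z)}=(1-z)\Big(1-\frac{s\chi'(z)}{z}+\frac{\alpha s^2\chi(z)}{z^2}\Big).
$$
On the same annulus, $x/z=1+s\beta(z)$ and $\beta(x)=\beta(z)+O(s)$. Hence
$$
\log\big((z/x)^{k+1}e^{t\beta(x)}\big)=(t-ks)\beta(z)+O(s+ks^2+ts)=O(1+Ns^2),
$$
with constants depending on $\tau$. Thus $|H|\le H_*:=C_\tau e^{C_\tau Ns^2}$ on the annulus. Cauchy's estimates give
$$
\big|[z^{i_0-i}]H\big|\le H_*\min(1,\tau^{i-i_0})\qquad(i\in\mathbb Z). \tag{3.5}
$$

*Step 3: change of variable.* Since $\operatorname{Re}(x/z)>0$, the image of the circle $|z|=1/2$ under $f_s$ winds once around the origin. Substituting $x=f_s(z)$ in the contour integral for $F_k(t)$ gives
$$
F_k(t)=[z^{i_0}]\big(H(z)\,p(f_s(z))\,\Xi_0(z)\big).
$$
In case (A) this is $[z^{i_0}](HU)$, and the assertion follows from (3.4) and (3.5).

In case (B) there is the additional term $[z^{i_0}]\big(H\,p(f_s)\,\xi(\zeta/z)\big)$. Here $H$ is analytic across the unit circle. On that circle $|f_s|\le1$ and $|\xi(\zeta/z)|\le6|\zeta|^l\le6\tau^K$. The additional term is therefore at most $6H_*\tau^K|p|_1$. ∎

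**Lemma 3.5.** *Let $F(t)=e^{-\alpha t}\pi(t)$, where $\pi$ is a polynomial of degree at most $M$ and $M\ge1$. Divide $[0,8\sqrt M]$ into $128M$ equal intervals. If each of them contains a point $y$ with $|F(y^2)|\le\mu$, then*
$$
\int_0^\infty|F(t)|\,dt\le CM^2\mu,
$$
*with an absolute constant $C$.*

*Proof.* All norms in this proof are in $L^2(\mathbb R)$. The even function $f(y)=F(y^2)$ is a combination of the Hermite eigenfunctions of $-d^2/dy^2+4\alpha^2y^2$ with eigenvalues $2\alpha(2i+1)$, $i\le2M$. Since $1<\alpha<3/2$,
$$
\|f'\|^2+4\alpha^2\|yf\|^2\le2\alpha(4M+1)\|f\|^2\le16M\|f\|^2 .
$$
Thus $\|f'\|\le4\sqrt M\|f\|$ and $\|yf\|\le2\sqrt M\|f\|$. The same argument applied to $yf$ gives $\|y^2f\|\le CM\|f\|$.

The part of $f$ on $|y|>8\sqrt M$ has norm at most $\|f\|/4$. On $|y|\le8\sqrt M$, replace $f$ by the even step function formed from the given points. The intervals have length $1/(16\sqrt M)$, so the error has norm at most $\|f'\|/(16\sqrt M)\le\|f\|/4$. The step function has norm at most $4M^{1/4}\mu$. Hence $\|f\|\le8M^{1/4}\mu$, and the Cauchy–Schwarz inequality gives
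$$
\int_0^\infty|F|\,dt=\int_{\mathbb R}|yf|\,dy\le C\big(\|yf\|+\|y^2f\|\big)\le CM^{5/4}\mu .\qquad∎
$$

**Lemma 3.6.** *Write $\chi p=p_0+x^{k}q$ with polynomials $p_0,q$ and $\deg p_0<k$. Then $e^{\alpha t}F_k(t)$ and $e^{\alpha t}F_{k+1}(t)$ are polynomials of degree at most $\deg q$, and*
$$
\max_{x\in Z}|x^2q(x)|\le2\int_0^\infty\big(|F_k(t)|+|F_{k+1}(t)|\big)\,dt .
$$

*Proof.* The series $e^{t\beta(x)}$ contains no positive powers of $x$. Its coefficient of $x^{-i}$ is $e^{-\alpha t}$ times a polynomial in $t$ of degree at most $i$. Hence the polynomial part of $qe^{t\beta}$ is
$$
Q(t,x)=\sum_{i\ge0}F_{k+i}(t)x^i,
$$
and its coefficients have the stated form. In particular, $Q(0,x)=q(x)$ and $Q(t,x)\to0$ as $t\to\infty$.

The derivative $\partial_tQ$ is the polynomial part of $\beta Q$. Subtracting the two negative powers of $x$ from $\beta Q$, we find
$$
x^2\,\partial_t\big(e^{-t\beta(x)}Q(t,x)\big)=e^{-t\beta(x)}\big((\varepsilon-\sigma x)F_k(t)+\varepsilon xF_{k+1}(t)\big).
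$$
For $x\in Z\setminus\{0\}$ we have $|x|<1$ and $|e^{-t\beta(x)}|\le1$. Integration over $t\ge0$ proves the inequality. ∎

*Proof of Theorem 3.3(ii).* Choose $\gamma\in(0,1]$ with $(\rho e^{-\gamma})^{1+\gamma}\ge\rho_-$, and put
$$
\tau=\tfrac12\,e^{-(a+7)}(e\Lambda)^{-(2+1/\gamma)} .
$$
Let $p$ attain the minimum in (2.2) for $n=d+m$, so that $\mathcal R=\|r_{d+m}\|/\|b\|$. Set
$$
K=\lceil\gamma m+\log N\rceil,\qquad k_0=d-K-1,\qquad M=m+K+3 .
$$
By taking $c$ small and $N_0$ large, we can make $M/N$ as small as we wish. In particular, we may assume that $k_0\ge d/2$, that $d+m\le2N$, and that $K\le l$ in case (B). Write $\chi p=p_0+x^{k_0}q$ with $\deg p_0<k_0$. Then $\deg q\le M$. We claim that
$$
|p_0|_1\le E,\qquad\max_Z|x^2q|\le E,\qquad\text{where } E=N^{a+5}e^{\gamma M}\big(\mathcal R+\tau^K|p|_1\big). \tag{3.6}
$$

The coefficients of $p_0$ are $F_k(0)$ for $0\le k<k_0$. For the smallest $j\in J$ we have $s_j=O(N^{-2})$. Lemma 3.4 therefore applies with $t=0$, and it gives the first inequality in (3.6) for large $N$.

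For the second inequality put $t_j=k_0s_j$, $j\in J$. The points
$$
\sqrt{t_j}=\sqrt{2k_0/3}\,\sin(j\pi h/2)
$$
begin below $6/\sqrt N$, have gaps at most $6/\sqrt N$, and extend beyond $\sqrt{k_0}/2$. When $M/N$ is small, each interval of Lemma 3.5 contains one of them. The points so used satisfy $s_j\le64M/k_0\le CM/N$. For small $M/N$ they therefore also satisfy $s_j\le s_\tau$ and $C_\tau Ns_j^2\le\gamma M$. Apply Lemma 3.4 with $t=t_j$ and $k=k_0,k_0+1$, and then Lemmas 3.5 and 3.6. This proves (3.6) for large $N$.

It remains to remove the term $\tau^K|p|_1$. By (3.2) and (3.6), $|q|\le\Lambda^{M+2}E$ on the unit circle. Hence
$$
|\chi p|_1\le E+(M+1)\Lambda^{M+2}E .
$$
On the unit circle $|\chi|\ge1-|\sigma|$, so Parseval's identity gives, for large $N$,
$$
|p|_1\le C\sqrt N\,|\chi p|_1\le N^2\Lambda^ME .
$$
We have $N\le e^K$ and, for large $N$, $M\le(2+1/\gamma)K$. The choice of $\tau$ now yields
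$$
\tau^K|p|_1\le\tau^KN^{a+7}(e\Lambda)^M\big(\mathcal R+\tau^K|p|_1\big)\le2^{-K}\big(\mathcal R+\tau^K|p|_1\big).
$$
Thus $\tau^K|p|_1\le\mathcal R$, and $E\le2N^{a+5}e^{\gamma M}\mathcal R$.

Finally, we evaluate at $x=1$. By (3.2) and (3.6),
$$
6\varepsilon=\chi(1)p(1)\le E+\rho^{-M-2}E\le4\rho^{-2}N^{a+5}(\rho e^{-\gamma})^{-M}\mathcal R .
$$
Since $M\le(1+\gamma)m+\log N+4$, it follows that
$$
\mathcal R\ge c\,N^{-a-6-\log(1/\rho)}\rho_-^m .
$$
This implies the assertion for large $N$. ∎

### 3.5. Mesh Peclet numbers that grow with $N$

For fixed $P$, Theorem 3.1 makes the relative residual exponentially small in $N$ at step $(1+c)N$, for every $c>0$. This conclusion fails for $P\ge N$. The proof uses the idea behind Lorentz's incomplete polynomials [13]: a bounded polynomial with a zero of very high order is small on a large interval around that zero.

**Proposition 3.7.** *Let $\psi\equiv1$ and $\varphi=0$. There are absolute constants $c>0$ and $N_0$ such that, for $P\ge N\ge N_0$,*
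$$
\|r_n\|\ge cN^{-3/2}\|b\|\qquad(n\le(1+c)N).
$$

*Proof.* Take $x=1$ and $s\le1/2$ in (2.3). Since $\varepsilon\le1/(2N)$, both $g$ and $u_+$ equal $1-s+O(1/N)$, and $u_-=O(1/N)$. The moduli of all entries in the last row of $(I-G(s))^{-1}$ therefore lie between two absolute constants $c_1,c_2>0$.

Let $p$ be the minimizer in (2.2) for $n=N+m$, where $1\le m\le N/180$. Each term in $(G^i)_{N1}$ is a product of $i$ entries of $G$, at least $N-1$ of which equal $g$. Applying this to the polynomial $(1-p(x))/(1-x)$ gives
$$
e_N^T(I-G)^{-1}p(G)e_1=e_N^T(I-G)^{-1}e_1-g(s)^{N-1}\pi(s),\qquad\deg\pi\le m .
$$
For odd $j$ with $s_j\le1/2$, we have $b^{(j)}=v_je_1$ with $|v_j|\ge c\|b\|/N$. At these nodes the left side is at most $CN^{3/2}\mathcal R$ in modulus. Suppose that this quantity is at most $c_1/2$. Then
$$
c_1/2\le g(s_j)^{N-1}|\pi(s_j)|\le2c_2
$$
at all these nodes.

The nodes have gaps at most $3/N$. We can thus choose $m+1$ of them in $[1/20,1/10]$, separated by at least $1/(60m)$, and a further node $s_*$ in $[2/5,1/2]$. The moduli of the corresponding Lagrange basis polynomials at $s_*$ sum to at most $(120m)^m/m!\le(120e)^m$. Since $g(2/5)/g(1/10)\le2/3$, interpolation gives
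$$
c_1/2\le2c_2\,(120e)^m(2/3)^{N-1}.
$$
This is false for $m=\lfloor cN\rfloor$ with small $c$ and large $N$. Hence $\mathcal R\ge cN^{-3/2}$ at that step. The residual norms are nonincreasing, so the bound also holds at all earlier steps. ∎

## 4. Eigeninformation and the rate of convergence

The eigenvalues of $G(s)$ are
$$
\sigma s+2\mathrm i\sqrt{\varepsilon sg}\,\cos(k\pi h),\qquad k=1,\dots,N. \tag{4.1}
$$
Its eigenvectors are the vectors $Wu_k$, where now $W=\operatorname{diag}(\zeta^{-1/2},\dots,\zeta^{-N/2})$; see [12, section 4]. The squared moduli of the eigenvalues are at most $4/9+\varepsilon/\alpha\le7/9$. The polynomial minimax problem on the spectrum therefore has value at most $(7/9)^{n/2}$ for every $P>1$. In contrast, $\rho(P)>\sqrt{7/9}$ for $P\ge48$, and $\rho(P)\to1$ as $P\to\infty$.

It is well known that eigenvalues alone do not determine GMRES convergence for general matrices [9]. In the present problem, even the order of magnitude of the eigenvector condition number does not supply the missing information. Below, eigenvector matrices are assembled block by block and have columns of unit length.

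**Proposition 4.1.** *Fix $P>1$. Obtain $\widetilde A$ from $A$ by replacing $G(s_j)$, for each $j\ge2$, by the normal matrix*
$$
\operatorname{tridiag}\Big(\sqrt{\varepsilon s_jg(s_j)},\ \sigma s_j,\ -\sqrt{\varepsilon s_jg(s_j)}\Big).
$$
*Then $A$ and $\widetilde A$ have the same eigenvalues. For large $N$, the condition numbers of their eigenvector matrices differ by a factor of at most $(N+1)^2$, and GMRES applied to $\widetilde A$ satisfies*
$$
\|\tilde r_N\|\le C\,(7/9)^{N/2}\|b\|\qquad\text{for every } b .
$$

*Proof.* The new blocks again have the eigenvalues (4.1).

The first and last entries of $u_k$ have modulus at least $h^{3/2}$, so $h^{3/2}\|W\|\le\|Wu_k\|\le\|W\|$. The normalized eigenvector matrix $Y_j$ of $G(s_j)$ thus satisfies
$$
1\le\|Y_j\|\le\sqrt N,\qquad h^{3/2}\kappa_j\le\|Y_j^{-1}\|\le\kappa_j,
$$
where $\kappa_j=\max(|\zeta|,|\zeta|^{-1})^{(N-1)/2}$ is evaluated at $s_j$. The number $|\zeta|$ increases with $s$, is bounded on $(0,2/3)$, and tends to zero at $s_1$ as $N\to\infty$. Hence $\kappa_1$ is the largest $\kappa_j$ for large $N$. Both condition numbers then lie in $[h^{3/2}\kappa_1,\sqrt N\kappa_1]$.

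Finally, take $p(x)=\det(xI-G(s_1))/\det(I-G(s_1))$. This polynomial annihilates the first block. Its zeros are $O(1/N)$, so $|p|\le C(7/9)^{N/2}$ on the spectra of the other blocks. Those blocks are normal, and the bound follows. ∎

For $A$ itself and the right-hand sides of section 2.2, Theorem 3.3(ii) bounds the relative residual below by $N^{-a'}\rho_-^m$. When $l=1$, it is therefore only algebraically small at step $N$. The worst conditioned block alone does not produce the second phase. That phase arises because one polynomial must serve many nonnormal blocks with slightly different small values of $s_j$.

## 5. Concluding remarks

For the model problem with the tuning parameter $\delta_*$ and fixed $P>1$, we have answered both parts of [1, Problem 2.14] in the limit of fine meshes. The position of the data determines the step $d$ from which geometric convergence is guaranteed. For the boundary conditions considered, the rate in the range $\log N\ll m\ll N$ is $\rho(P)$. It depends on the set $Z$, which is defined by the first-order variation of the block symbols, and it is the same for all these boundary conditions. This agrees with the observation in [2].

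Theorem 3.3 is asymptotic. We have not optimized its constants or the exponent $a'$. On small meshes, such as $N=15$ in [12], the computable lower bounds of that paper remain the appropriate tool for the first $d$ steps, and Theorem 3.1 supplies an upper bound afterwards. We have not determined the sharp rate when $m$ is comparable to $N$ or larger, nor the exact length of the slow phase when $P\ge N$. Other stabilization parameters and winds that are not aligned with the mesh also remain to be studied.
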